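\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\fit}{\operatorname{fit}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Convergence and Optimal Approximation in\\ On-Policy Imitation of Contracting Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On-policy imitation learning seeks a policy that best fits the supervisor on the states that the policy itself visits. This solution is known to be unique and efficiently learnable when the state distribution is insensitive to the policy. In general, finding it is intractable. We show that stability of the supervisor can replace insensitivity. Suppose that the supervisor's closed loop contracts at a rate $\rho<1$. We treat affine policies on linear-Gaussian systems, decentralized policies for nonlinear robot teams, and policies built from features of past disturbances. In each class the solution is unique, and forward training reaches it with $O(1)$ dynamic regret, without regularization and under arbitrary misspecification. Its loss is at most $1/(1-\rho^2)$ times the global minimum of the nonconvex imitation objective. No algorithm with subexponentially many labels guarantees a better factor, and learning from demonstrations alone can cost a factor $\Omega((1-\rho)^{-2})$. The usual averaging and gradient updates are guaranteed to converge exactly when $\rho<1/\sqrt2$. What the three classes share is that the choice of policy cannot change what the learner is able to predict. Among sensing graphs this property characterizes uniqueness. Without it the problem is PPAD-hard, even for a known linear-Gaussian system with a linear supervisor and arbitrarily small $\rho$.
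\end{abstract}

\section{Introduction}

A robot trained by imitation is usually less capable than its supervisor. The supervisor may be an expensive nonlinear controller that must be replaced by a linear gain. It may be a central planner that must be replaced by local rules on a team of vehicles. Since the robot cannot match the supervisor everywhere, it matters where the fit is made. On-policy algorithms such as DAgger \citep{ross2011} make it on the robot's own states, which then move as the policy is updated.

\citet{lee2018} asked three questions about this process: whether it converges, whether its output is optimal, and what the limit looks like. They proposed dynamic regret as the criterion. It charges each policy for its excess loss over the best fit on its own distribution. We call a policy with no excess loss \emph{self-consistent}. Building on \citet{cheng2018}, they proved uniqueness and convergence results when $\lambda=\beta/\alpha<1$. Here $\alpha$ is the strong convexity of the loss, and $\beta$ measures how fast its gradient changes with the policy that collects the data.

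The condition $\lambda<1$ fails in very simple systems. Let $s_{t+1}=\rho s_t+u_t$, let the supervisor be $\pi^*(s)=-2\rho s$, and let the learner choose a constant control. In steady state $\lambda=2\rho/(1-\rho)$, which is large whenever the system responds slowly. Regularization restores $\lambda<1$, but it changes the solution, and \citet{lee2018} observed that it can lower performance. There is also a gap in the meaning of the guarantee. A self-consistent policy is compared with other policies on \emph{its} states. The real objective evaluates each competitor on the competitor's states.

We answer the three questions with no condition on $\lambda$, for several standard classes of control problems. The idea is to regard the robot's state as a function of the past noise. In these classes, every state that a learner can produce lies in one fixed linear subspace. Fitting the supervisor and then taking one step is the same as taking one step under the supervisor and projecting orthogonally onto that subspace. Learning therefore inherits the supervisor's contraction rate, however poor the fit may be.

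Our contributions are as follows.
\begin{enumerate}
\item We prove that the self-consistent solution is unique and within a factor $1/(1-\rho^2)$ of the global optimum. Every algorithm with sublinear dynamic regret attains this factor (Theorem~\ref{thm:solution}).
\item We show that forward training converges to this solution geometrically, with bounded dynamic regret. On linear-Gaussian systems it needs polynomially many labels (Theorem~\ref{thm:forward} and Corollary~\ref{cor:samples}).
\item We prove that a better factor requires exponentially many labels, and that demonstrations alone cannot attain it (Theorem~\ref{thm:lower} and Proposition~\ref{prop:offline}).
\item We find the exact threshold, $\rho=1/\sqrt2$, for updates of the DAgger and Imitation Gradient type (Theorem~\ref{thm:threshold}).
\item We characterize the sensing graphs for which uniqueness holds, and prove PPAD-hardness for linear problems just outside our classes (Theorems~\ref{thm:graph} and~\ref{thm:ppad}).
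\end{enumerate}

\section{Related Work}

\citet{ross2011} bound the loss of DAgger by the best loss on the pooled training distributions. \citet{cheng2018} and \citet{lee2018} obtain convergence for $\lambda<1$, and \citet{cheng2020} relate dynamic regret to variational inequalities. The same threshold appears in performative prediction \citep{perdomo2020}. There \citet{anagnostides2026} show that the general problem is PPAD-complete, and needs exponentially many queries, just above the threshold. \citet{li2022} prove hardness of dynamic regret minimization for imitation in finite Markov decision processes. \citet{farina2026a,farina2026b} avoid these barriers by returning a mixture of models. Their guarantee corresponds to static regret. In our setting static regret implies neither convergence nor any approximation factor (Theorem~\ref{thm:threshold}).

Incremental stability of the supervisor has been used to control the compounding of estimation error \citep{tu2022,pfrommer2022}. \citet{lin2019} use DAgger to decentralize a central controller. To our knowledge, earlier work neither derives uniqueness of the misspecified on-policy solution from stability nor determines its approximation factor for the true objective.

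Several of our tools come from elsewhere. Forward training is due to \citet{ross2010}, who use it to learn a time-varying policy. We show that its last stage converges to a time-invariant solution. Projected contractions underlie the analysis of temporal-difference learning by \citet{tsitsiklis1997,tsitsiklis1999}, and part (d) of Theorem~\ref{thm:solution} is their argument. \citet{mou2020} prove matching statistical lower bounds for linear projected equations. Affine regression under a Gaussian law is the statistical linearization of \citet{booton1954}. Projections of diffusions onto Gaussian laws \citep{lambert2022} and product laws \citep{lacker2023} are studied in variational inference, where they converge for strongly log-concave targets. They are the closest mathematical precedents for Sections~\ref{sec:gauss} and~\ref{sec:teams}. Policies that act on past disturbances are standard in control \citep{agarwal2019}, as is the observation that signaling makes decentralized control difficult \citep{witsenhausen1968,ho1972}.

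\section{Preliminaries}

\subsection{Mathematical Background}

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $(w_t)_{t\in\mathbb Z}$ be i.i.d.\ noise variables, and let $\omega_t=(\dots,w_{t-2},w_{t-1})$ be the history at time $t$. Write $\omega=\omega_0$ and $w=w_0$. The pair $(\omega,w)$ is again a history, with the same law as $\omega$.

Let $\cL$ be the Hilbert space of $\R^d$-valued functions of a history, with $\|X\|^2=\E|X(\omega)|^2<\infty$. The \emph{delay} $(UX)(\omega,w)=X(\omega)$ is an isometry.

\subsection{Imitation Learning}

\paragraph{Setup.} The system starts from $s_0=0$ and evolves by
\[
s_{t+1}=a(s_t,w_t)+B(s_t)u_t,\qquad s_t\in\R^d,\quad u_t\in\R^k,
\]
where $a$ and $B$ are measurable. A policy is a measurable map $u_t=\pi(s_t,\omega_t)$. It is \emph{memoryless} if it ignores the history. Its closed loop is $g_\pi(s,\omega,w)=a(s,w)+B(s)\pi(s,\omega)$. Define
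\[
(S_\pi X)(\omega,w)=g_\pi(X(\omega),\omega,w).
\]
If $s_t=X(\omega_t)$ and the robot applies $\pi$, then $s_{t+1}=(S_\pi X)(\omega_{t+1})$. We consider only policies for which $S_\pi$ maps $\cL$ into $\cL$.

A policy is \emph{stable} if $S_\pi^t0$ converges in $\cL$ to a fixed point $X_\pi$ of $S_\pi$, called its \emph{steady state}. For $\rho\in(0,1)$, a policy is \emph{$\rho$-contracting} if, for almost every $\omega$ and all $s,s'$,
\[
\E_w|g_\pi(s,\omega,w)-g_\pi(s',\omega,w)|^2\le\rho^2|s-s'|^2 .
\]
In that case $S_\pi$ is a $\rho$-contraction of $\cL$, so $\pi$ is stable. Convex combinations of $\rho$-contracting policies are $\rho$-contracting.

\paragraph{Objective.} The learner chooses from a convex class $\Pi$, which need not contain the supervisor $\pi^*$. Write $S_*=S_{\pi^*}$. The loss of $\pi$ on a random state $X\in\cL$ is its squared control error, measured by the effect on the next state:
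\[
f_X(\pi)=\E\big|B(X)\big(\pi(X,\omega)-\pi^*(X,\omega)\big)\big|^2=\|S_\pi X-S_*X\|^2 .
\]
When $B$ has orthonormal columns this is ordinary least squares. The long-run average loss of a stable policy, and the optimal value, are
\[
J(\pi)=f_{X_\pi}(\pi)=\|X_\pi-S_*X_\pi\|^2,\qquad \OPT=\inf\{J(\pi):\pi\in\Pi\text{ stable}\}.
\]

\paragraph{Dynamic regret.} Following \citet{lee2018}, put
\[
v(\pi)=f_{X_\pi}(\pi)-\inf_{\pi'\in\Pi}f_{X_\pi}(\pi'),\qquad R_D=\sum_{n=1}^Nv(\pi_n).
\]
A stable policy $\pi\in\Pi$ is \emph{self-consistent} if $v(\pi)=0$. These are the long-run average versions of their finite-horizon quantities. Remark~\ref{rem:horizon} treats finite horizons.

\subsection{Assumptions}

\begin{assumption}[Contracting Supervisor]\label{as:contract}
The supervisor is $\rho$-contracting.
\end{assumption}

\begin{assumption}[No Signaling]\label{as:closed}
There is a closed linear subspace $\cH\subseteq\cL$, with orthogonal projection $P$, such that
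\begin{enumerate}
\item[(i)] $S_\pi\cH\subseteq\cH$ for every $\pi\in\Pi$;
\item[(ii)] for every $X\in\cH$, some $\rho$-contracting $\pi\in\Pi$ satisfies $S_\pi X=PS_*X$.
\end{enumerate}
\end{assumption}

We write $\fit(X)$ for a policy as in (ii). The assumption says that the residual of the fit is orthogonal to every state that any learner could produce. Thus no policy can bring new predictive information into view.

Section~\ref{sec:examples} proves that Assumption~\ref{as:closed} follows from Assumption~\ref{as:contract} in three settings:
\begin{itemize}
\item affine policies on a linear-Gaussian system, imitating a nonlinear supervisor;
\item arbitrary local policies for a team of dynamically decoupled nonlinear robots, imitating a central supervisor;
\item policies spanned by arbitrary features of past disturbances and their delays, on a linear system whose noise need not be Gaussian.
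\end{itemize}
We do not assume strong convexity, distribution continuity or small approximation error.

\section{On-Policy Algorithms}

\subsection{Steady-State Updates}

The usual procedure rolls out the current policy, fits the labels, and moves toward the fit:
\begin{equation}\label{eq:update}
\pi_{n+1}=(1-\eta_n)\pi_n+\eta_n\fit(X_{\pi_n}),\qquad \eta_n\in(0,1].
\end{equation}
For a quadratic loss, this is a gradient step preconditioned by the current feature covariance. It is the natural-gradient form of Imitation Gradient \citep{sun2017}. When the feature covariance does not depend on the policy, as in Section~\ref{sec:features}, it includes all three algorithms studied by \citet{lee2018}. DAgger is the case $\eta_n=1/n$. Imitation Gradient and Multiple Imitation Gradient, in orthonormal coordinates, have constant $\eta_n$.

\subsection{Forward Training}

Algorithm~\ref{alg:forward} lets the training distribution advance by only one time step between fits. Its $n$th episode ends with $\pi_n$ in control, so the long-run loss and regret of that episode are $J(\pi_n)$ and $v(\pi_n)$.

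\begin{algorithm}[h]
\caption{Forward training \citep{ross2010} with the last stage kept in control}\label{alg:forward}
\begin{algorithmic}
\STATE $Z_0\gets0$.
\FOR{$n=1$ {\bfseries to} $N$}
\STATE Fit a $\rho$-contracting policy $\pi_n\in\Pi$ to the supervisor's labels on $Z_{n-1}$.
\STATE Roll out $\pi_1,\dots,\pi_{n-1}$ for one step each, and $\pi_n$ from then on.
\STATE Let $Z_n=S_{\pi_n}Z_{n-1}$ be the state of this rollout at time $n$.
\ENDFOR
\STATE {\bfseries Return} the time-invariant policy $\pi_N$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Assumptions~\ref{as:contract} and~\ref{as:closed} are in force throughout this section.

\subsection{Solution Analysis}

Let $\Phi=PS_*$. This is a $\rho$-contraction of $\cH$, so it has a unique fixed point $\bar X$. Put $R=\|\bar X\|$, and note that $R\le\|S_*0\|/(1-\rho)$.

\begin{lemma}\label{lem:pyth}
For $X\in\cH$ and $\pi\in\Pi$, we have $f_X(\pi)-\inf_{\pi'\in\Pi}f_X(\pi')=\|S_\pi X-\Phi X\|^2$.
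\end{lemma}
\begin{proof}
Since $S_\pi X\in\cH$, we have $f_X(\pi)=\|S_\pi X-\Phi X\|^2+\|(I-P)S_*X\|^2$. The second term does not depend on $\pi$, and the first vanishes at $\fit(X)$.
\end{proof}

\begin{theorem}\label{thm:solution}
The policy $\bar\pi=\fit(\bar X)$ has the following properties.
\begin{enumerate}
\item[(a)] It is self-consistent and $\rho$-contracting. Every self-consistent policy has steady state $\bar X$ and applies the same input $B\pi$ there.
\item[(b)] Every stable $\pi\in\Pi$ satisfies
\[
(1-\rho)\|X_\pi-\bar X\|\le\sqrt{v(\pi)}\le(1+\rho)\|X_\pi-\bar X\|.
\]
\item[(c)] Any sequence of policies from $\Pi$, stable or not, applied for one step each over $T$ steps, has expected total loss at least $(1-\rho^2)(TJ(\bar\pi)-R^2)$. In particular,
\[
J(\bar\pi)\le\frac{\OPT}{1-\rho^2}.
\]
\item[(d)] Every stable $\pi\in\Pi$ satisfies $\|\bar X-X_{\pi^*}\|^2\le\|X_\pi-X_{\pi^*}\|^2/(1-\rho^2)$.
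\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi\in\Pi$ be stable. The subspace $\cH$ is closed, invariant and contains $0$, so $X_\pi\in\cH$. Lemma~\ref{lem:pyth} gives
\[
\sqrt{v(\pi)}=\|X_\pi-\Phi X_\pi\|=\|(X_\pi-\bar X)-(\Phi X_\pi-\Phi\bar X)\|,
\]
and (b) follows from the triangle inequality.

We have $S_{\bar\pi}\bar X=\Phi\bar X=\bar X$ and $\bar\pi$ is contracting, so $X_{\bar\pi}=\bar X$. By (b), $v(\pi)=0$ if and only if $X_\pi=\bar X$. In that case $S_\pi\bar X=S_{\bar\pi}\bar X$. This proves (a).

For (c), let $Y_0=0$ and $Y_{t+1}=S_{\pi_t}Y_t\in\cH$. The expected loss at time $t$ is $L_t=\|Y_{t+1}-S_*Y_t\|^2$. Put $\delta_t=\|Y_t-\bar X\|$. The residual $S_*\bar X-\bar X$ is orthogonal to $\cH$ and has squared norm $J(\bar\pi)$. Hence
\[
\delta_{t+1}^2+J(\bar\pi)=\|Y_{t+1}-S_*\bar X\|^2\le\big(\sqrt{L_t}+\rho\delta_t\big)^2\le\frac{L_t}{1-\rho^2}+\delta_t^2 .
\]
The last step is Cauchy--Schwarz with weights $1-\rho^2$ and $\rho^2$. Summing over $t<T$ and using $\delta_0=R$ gives the first claim. If a fixed stable $\pi$ is applied at every step, then $L_t\to J(\pi)$. Dividing by $T$ gives the second claim.

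For (d), we have $\bar X-PX_{\pi^*}=P(S_*\bar X-S_*X_{\pi^*})$. Therefore
\[
\|\bar X-X_{\pi^*}\|^2\le\rho^2\|\bar X-X_{\pi^*}\|^2+\|(I-P)X_{\pi^*}\|^2,
\]
and the last term is at most $\|X_\pi-X_{\pi^*}\|^2$.
\end{proof}

The function $X\mapsto\|X-S_*X\|$ is $(1+\rho)$-Lipschitz, so
\begin{equation}\label{eq:Jlip}
\sqrt{J(\pi)}\le\sqrt{J(\bar\pi)}+(1+\rho)\|X_\pi-\bar X\|.
\end{equation}
With (b), (c) and Minkowski's inequality, this gives a bound for any sequence of stable policies in $\Pi$:
\[
\Big(\frac1N\sum_{n=1}^NJ(\pi_n)\Big)^{1/2}\le\Big(\frac{\OPT}{1-\rho^2}\Big)^{1/2}+\frac{1+\rho}{1-\rho}\Big(\frac{R_D}{N}\Big)^{1/2}.
\]
Sublinear dynamic regret is thus a guarantee against every policy in the class, each evaluated on its own states.

\begin{remark}\label{rem:horizon}
Along a rollout of $\bar\pi$ from $s_0=0$, the excess loss at time $t$ is $\|S_{\bar\pi}Y_t-\Phi Y_t\|^2\le4\rho^{2t+2}R^2$. The instantaneous regret of $\bar\pi$ for the horizon-$T$ average loss is therefore at most $4R^2/((1-\rho^2)T)$.
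\end{remark}

\subsection{Forward Training}

\begin{theorem}\label{thm:forward}
In Algorithm~\ref{alg:forward}, let $\epsilon_n^2$ be the excess loss of $\pi_n$ on $Z_{n-1}$, and put $b_n=\rho^nR+\sum_{j=1}^n\rho^{n-j}\epsilon_j$. Then
\[
\|X_{\pi_n}-\bar X\|\le\frac{2b_n}{1-\rho},\qquad
\sqrt{J(\pi_n)}\le\Big(\frac{\OPT}{1-\rho^2}\Big)^{1/2}+\frac{4b_n}{1-\rho},
\]
and
\[
R_D\le\frac{32R^2}{(1-\rho)^3}+\frac{32}{(1-\rho)^4}\sum_{n=1}^N\epsilon_n^2 .
\]
With exact fits, the steady states converge at rate $\rho^n$ and $R_D=O(1)$.
\end{theorem}

This is the dynamic regret rate that \citet{lee2018} obtain for small $\lambda$. Restricting the regression to contracting policies adds no bias, because an unrestricted minimizer lies among them.

\begin{corollary}\label{cor:samples}
In the linear-Gaussian setting of Section~\ref{sec:gauss}, suppose that $A$, $B$ and $\rho$ are known, and let $\sigma^2=\|D\|_F^2/(1-\rho^2)$. In each round, solve the convex least-squares problem over $\rho$-contracting affine policies, using one label from each of
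\[
m\ge400N(d+1)^2(1+\sigma^2/\epsilon^2)/\delta
\]
fresh rollouts. Then, with probability at least $1-\delta$,
\[
\sqrt{J(\pi_N)}\le\Big(\frac{\OPT}{1-\rho^2}\Big)^{1/2}+\frac{4\rho^NR}{1-\rho}+\frac{4\epsilon}{(1-\rho)^2}.
\]
\end{corollary}

The proof is in the appendix.

\subsection{Optimality of the Approximation Factor}

One might hope to do better by minimizing $J$ directly, for instance by reinforcement learning. In the worst case, no method can.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$ and $0<C<1/(1-\rho^2)$. There is $c>0$ such that, for all large $d$, some $d$-dimensional linear-Gaussian system has the following property. Consider any randomized algorithm that knows the system, requests at most $e^{cd}$ labels at states of its choice, and returns a stable affine policy $\hat\pi$. For some memoryless $\rho$-contracting supervisor,
\[
J(\hat\pi)\ge C\cdot\OPT+c\qquad\text{with probability at least }1-2e^{-cd}.
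\]
In these instances, $R$ and the total noise variance are bounded independently of $d$.
\end{theorem}

Together with Corollary~\ref{cor:samples}, this identifies $1/(1-\rho^2)$ as the exact factor attainable with polynomially many labels. For general classes without signaling, interaction is needed to attain it.

\begin{proposition}\label{prop:offline}
For every $\rho\in(0,1)$ there are a system, a policy class and two supervisors that satisfy both assumptions and generate identical demonstrations. For one of the two, any learner that uses only demonstrations returns, with probability at least $1/2$, a policy with
\[
J(\hat\pi)\ge\frac14\ge\frac{\OPT}{16(1-\rho)^2}.
\]
\end{proposition}

In terms of the effective horizon $1/(1-\rho)$, the worst-case price of misspecification is thus linear on-policy and at least quadratic off-policy.

\subsection{DAgger and Imitation Gradient}

\begin{theorem}\label{thm:threshold}
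Consider the update \eqref{eq:update}, started from a $\rho$-contracting policy in $\Pi$.
\begin{enumerate}
\item[(a)] Let $\rho<1/\sqrt2$ and $c=1-2\rho^2$. Every step with $\eta_n\le c$ satisfies
\[
\|X_{\pi_{n+1}}-\bar X\|^2\le(1-c\eta_n)\|X_{\pi_n}-\bar X\|^2 .
\]
Hence $R_D=O(1)$ for a constant step $\eta\le c$, and $R_D=O(N^{2\rho^2})$ for $\eta_n=1/n$.
\item[(b)] For $\rho\ge1/\sqrt2$ there is a planar linear instance with $\OPT=0$ on which $J(\pi_n)=v(\pi_n)\ge J(\pi_1)>0$ for all $n$. This holds for every choice of step sizes and every $\pi_1\ne\bar\pi$. It applies to DAgger, Imitation Gradient and Multiple Imitation Gradient. On this instance DAgger has static regret $O(\log N)$.
\end{enumerate}
\end{theorem}

Above the threshold, smaller steps do not help. Forward training still converges, because it refits before the state distribution has fully responded to the previous fit.

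\section{Complete Proofs of the Guarantees}

\subsection{Proof of Theorem~\ref{thm:forward}}

By Lemma~\ref{lem:pyth}, $\|Z_n-\Phi Z_{n-1}\|=\epsilon_n$. Hence $\|Z_n-\bar X\|\le\rho\|Z_{n-1}-\bar X\|+\epsilon_n$, and by induction $\|Z_n-\bar X\|\le b_n$. Since $\pi_n$ is contracting,
\begin{align*}
\|X_{\pi_n}-\bar X\|&\le\|S_{\pi_n}X_{\pi_n}-S_{\pi_n}Z_{n-1}\|+\|Z_n-\bar X\|\\
&\le\rho\|X_{\pi_n}-\bar X\|+\rho b_{n-1}+b_n .
\end{align*}
As $\rho b_{n-1}\le b_n$, the first bound follows. The second follows from \eqref{eq:Jlip} and Theorem~\ref{thm:solution}(c).

Theorem~\ref{thm:solution}(b) gives $v(\pi_n)\le16b_n^2/(1-\rho)^2$. Young's convolution inequality gives
\[
\sum_{n=1}^Nb_n^2\le\frac{2R^2}{1-\rho}+\frac{2}{(1-\rho)^2}\sum_{n=1}^N\epsilon_n^2 ,
\]
and the regret bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a good policy in a narrow cone that the algorithm cannot find. Let $\kappa\in(0,\rho)$ be small. The state is $(x,y,z)\in\R^{d-2}\times\R\times\R$. Writing $+$ for the next time step, the dynamics are
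\[
x^+=u_x,\qquad y^+=u_y,\qquad z^+=\sigma w,\qquad w\sim N(0,1).
\]
Choose an even $\kappa$-Lipschitz function $\psi$ with $|\psi|\le1+\kappa$, $\E\psi(\sigma w)=0$ and $\E\psi(\sigma w)^2=1$. To construct it, start from $\operatorname{sign}(|w|-\operatorname{median}|w|)$. Replace the jumps by steep ramps, center and normalize, and then dilate by a large enough $\sigma=\sigma(\kappa)$.

Put $\rho_0=(\rho-\kappa)/(1+\kappa)^2$. For a unit vector $\zeta\in\R^{d-2}$, let $t_\zeta(x)=(\langle\zeta,x\rangle-\kappa|x|)_+$ and define
\[
\pi^*_\zeta(x,y,z)=\Big(\rho_0^2\,t_\zeta(x)\,\zeta,\ \ \big(1-\rho_0\sqrt{1-\rho_0^2}\;t_\zeta(x)\big)_+\psi(z)\Big).
\]
The function $t_\zeta$ is $(1+\kappa)$-Lipschitz, and $\rho_0^4+\rho_0^2(1-\rho_0^2)=\rho_0^2$. So $\pi^*_\zeta$ is $(1+\kappa)^2\rho_0$-Lipschitz in $x$ and $\kappa$-Lipschitz in $z$. It is therefore $\rho$-contracting, and $\|S_*0\|$ does not depend on $d$. Outside the cone $\mathcal C_\zeta=\{x:t_\zeta(x)>0\}$, it agrees with the null supervisor $(0,\psi(z))$.

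\paragraph{A good policy.} Take the constant control $(\tau\zeta,0)$ with $\tau=\rho/\sqrt{1-\rho^2}$. Its loss is
\[
\tau^2\big(1-(1-\kappa)\rho_0^2\big)^2+\Big(1-(1-\kappa)\tau\rho_0\sqrt{1-\rho_0^2}\Big)_+^2 .
\]
As $\kappa\to0$, this tends to $\rho^2(1-\rho^2)+(1-\rho^2)^2=1-\rho^2$. We can therefore fix $\kappa$ and $0<c\le\kappa^2/5$, independently of $d$ and $\zeta$, such that $C\cdot\OPT\le1-2c$.

\paragraph{The algorithm's policy.} Draw $\zeta$ uniformly from the sphere. A fixed $x$ lies in $\mathcal C_\zeta$ with probability at most $p=e^{-\kappa^2(d-2)/2}$ \citep[Lemma~2.2]{ball1997}. Run the algorithm on the null supervisor. Its queries, its output $\hat\pi$ and the steady state $X_{\hat\pi}=(x,y,z)$ are then independent of $\zeta$. By a union bound and Markov's inequality, with probability at least $1-e^{cd}p-\sqrt p$ both of the following hold:
\begin{itemize}
\item no query has its $x$-component in $\mathcal C_\zeta$, so the run on $\pi^*_\zeta$ also returns $\hat\pi$;
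\item $\Pr_\omega(x\in\mathcal C_\zeta)\le\sqrt p$.
\end{itemize}
For large $d$, this probability is at least $1-2e^{-cd}$.

Let $G$ be the $u_y$-component of $\hat\pi(X_{\hat\pi})$, and let $r=G-\psi(z)$. The pair $(G,z)$ is jointly Gaussian, so $\E[G\mid z]$ is affine in $z$. Since $\psi(z)$ is orthogonal to $1$ and $z$, we get $\E r^2=\E G^2+1$. Also
\[
(\E r^4)^{1/2}\le\big(3^{1/4}(\E G^2)^{1/2}+2\big)^2\le6\,\E r^2 .
\]
On the event above, and for large $d$, Cauchy--Schwarz gives
\[
J(\hat\pi)\ge\E\big[r^2\,\mathbf 1\{x\notin\mathcal C_\zeta\}\big]\ge(1-6p^{1/4})\,\E r^2\ge1-c\ge C\cdot\OPT+c .
\]
The probability bound holds on average over $\zeta$, and hence for some fixed $\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:offline}}

Let $s^+=u\in\R^3$, and let $\Pi$ consist of the constant controls $\theta$. Assumption~\ref{as:closed} holds by Section~\ref{sec:features}. The noise drives a uniform sign $\chi_t=\chi(\omega_t)$ that is resampled at each step with probability $(1-\rho)^2/100$. Put $c_t=(\chi_t,0,1)$, so that $\|c_t-c_{t-1}\|\le(1-\rho)/5$. Define two convex cones and two supervisors:
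\[
\mathcal C_\pm=\{(x,y,z):|x|\le\pm y\le z\},\qquad \pi^*_\pm(s,\omega_t)=c_t+\rho\operatorname{proj}_{\mathcal C_\pm}(s-c_{t-1}).
\]
Both supervisors are $\rho$-contracting. The vector $s_0-c_{-1}$ has nonpositive inner product with every point of either cone, so it projects to zero. Both therefore generate $s_{t+1}=u_t=c_t$ for all $t\ge0$.

For $\theta=(0,\pm1,2)$, the vector $\theta-c_{t-1}$ lies in $\mathcal C_\pm$ and has length $\sqrt3$. Hence, under either supervisor,
\[
\sqrt{\OPT}\le(\sqrt3+1/5)(1-\rho)\le2(1-\rho).
\]
If instead $\pm\theta_2\le0$, the distance from $\theta-c_{t-1}$ to $\mathcal C_\pm$ is at least $|\theta_1-\chi_{t-1}|/\sqrt2$. Under $\pi^*_\pm$ we then have $\sqrt{J(\theta)}\ge1/\sqrt2-1/5\ge1/2$. The learner's output has the same law under both supervisors, so $\pm\theta_2\le0$ holds with probability at least $1/2$ for one of the signs. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

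(a) All iterates are $\rho$-contracting, by convexity. Write $X=X_{\pi_n}$, $X'=X_{\pi_{n+1}}$ and $\eta=\eta_n$, and set
\[
e=X-\bar X,\qquad r=X-\Phi X,\qquad p=(X-X')/\eta .
\]
Contraction of $\Phi$ gives $\|r-e\|\le\rho\|e\|$. Since $S_\pi$ is affine in $\pi$, we have $S_{\pi_{n+1}}X=X-\eta r$. We also have $S_{\pi_{n+1}}X'=X'=X-\eta p$. Contraction of $S_{\pi_{n+1}}$ thus gives $\|p-r\|\le\rho\|p\|$. Combining the two bounds,
\[
\|p-e\|^2\le\rho^2(\|p\|+\|e\|)^2\le2\rho^2(\|p\|^2+\|e\|^2).
\]
Hence $2\langle p,e\rangle\ge c(\|p\|^2+\|e\|^2)$, and
\[
\|X'-\bar X\|^2=\|e-\eta p\|^2\le(1-c\eta)\|e\|^2-\eta(c-\eta)\|p\|^2 .
\]
For constant $\eta\le c$, the squared error decays geometrically. For $\eta_n=1/n$, it is $O(n^{-c})$. Theorem~\ref{thm:solution}(b) turns these rates into the regret bounds.

(b) Identify $\R^2$ with $\mathbb C$. Let $s^+=\frac{1+i}2s+u$ and $\pi^*(s)=-is$, and let $\Pi$ consist of the constant controls. The open loop and the supervisor's closed loop both have modulus $1/\sqrt2$, so both assumptions hold by Section~\ref{sec:features}. The control $\theta$ has steady state $(1+i)\theta$. Therefore
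\[
f_{X_\theta}(\theta')=|\theta'-(1-i)\theta|^2,\qquad J(\theta)=v(\theta)=|\theta|^2 .
\]
Each of the algorithms takes the form $\theta_{n+1}=(1-i\eta_n)\theta_n$ with real $\eta_n$, so $|\theta_n|$ never decreases. For DAgger, $\prod_n(1+n^{-2})<\infty$. Its iterates and gradients are thus bounded, and the logarithmic static regret bound for follow-the-leader on strongly convex losses applies \citep{ross2011}. \qed

\section{Systems without Signaling}\label{sec:examples}

We now derive Assumption~\ref{as:closed} from Assumption~\ref{as:contract} for each of our classes. For linear systems we assume that $B$ has independent columns.

\subsection{Linear-Gaussian Systems}\label{sec:gauss}

Let $s^+=As+Bu+Dw$ with $w$ standard Gaussian. Let $\Pi$ be the class of all affine policies $Ks+u_0$, and let the supervisor be memoryless. Assumption~\ref{as:contract} says that $g(s)=As+B\pi^*(s)$ is $\rho$-Lipschitz. This is a stochastic version of the linear example of \citet{lee2018}, with a general nonlinear supervisor.

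\begin{proposition}
Assumption~\ref{as:closed} holds, with $\cH$ the space of all $X=\mu+\sum_{j\ge1}C_jw_{-j}$ such that $\sum_j\|C_j\|_F^2<\infty$.
\end{proposition}
\begin{proof}
Affine policies preserve $\cH$. Fix $X\in\cH$, and suppose first that $g$ is smooth. Gaussian integration by parts gives $\E[g(X)w_{-j}^\top]=MC_j$ for every $j$, where $M=\E\nabla g(X)$. Thus
\[
r=g(X)-\E g(X)-M(X-\mu)
\]
is orthogonal to $\cH$. The matrix $M$ lies in the compact set $\{A+BK:\|A+BK\|\le\rho\}$.

For general $g$, apply this to mollifications by symmetric kernels. These have the same form as $g$ and converge to it uniformly. Any limit point $M$ of the resulting matrices has the same two properties.

The vector $\E g(X)-M\mu$ lies in the range of $B$. So some affine policy $\pi$ has closed loop $s\mapsto\E g(X)+M(s-\mu)+Dw$, and this policy is $\rho$-contracting. The difference $S_*X-S_\pi X=Ur$ is orthogonal to constants and to the older noise coordinates, and it is independent of the newest one. Hence it is orthogonal to $\cH$.
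\end{proof}

\subsection{Decentralized Teams}\label{sec:teams}

Split the state, control and noise into blocks, one for each robot, with independent noise blocks. Robot $i$ obeys
\[
s^{i,+}=a_i(s^i,w^i)+B_i(s^i)u^i .
\]
The functions $a_i$ and $B_i$ may be nonlinear or discontinuous. The supervisor is memoryless and sees the joint state. The basic learner class consists of all local rules $u^i=\pi_i(s^i)$.

We can also let robots share their disturbances. Given arbitrary neighbor sets $\cN_i\ni i$, let $\omega^{\cN_i}$ be the history of the noise blocks in $\cN_i$, and allow all rules $u^i=\pi_i(s^i,\omega^{\cN_i})$.

\begin{proposition}\label{prop:teams}
Assumption~\ref{as:closed} holds for both classes.
\end{proposition}
\begin{proof}
Let $\cH$ consist of the $X\in\cL$ whose block $X^i$ depends only on $\omega^{\cN_i}$. Every policy preserves $\cH$, and $P$ acts on each block by conditional expectation. Given $X\in\cH$, write $X^{-i}$ for the blocks other than $i$, and define $\pi_i$ by
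\[
B_i(s^i)\pi_i(s^i,\omega)=\E\big[B_i(s^i)\pi^*_i(s^i,X^{-i})\,\big|\,\omega^{\cN_i}\big].
\]
The integrand is $\rho$-Lipschitz in $X^{-i}$, so the expectation exists. It lies in the range of $B_i(s^i)$, so the pseudoinverse gives a measurable $\pi_i$. Substituting $s^i=X^i$ shows that $S_\pi X=PS_*X$.

Block $i$ of $g_\pi$ is an average of block $i$ of $g_{\pi^*}$ over the other robots' states. By Jensen's inequality it is $\rho$-Lipschitz in $s^i$ in mean square. It involves no other block of $s$, so summing over $i$ shows that $\pi$ is $\rho$-contracting. When every $\cN_i=\{i\}$, this policy is memoryless, which covers the basic class.
\end{proof}

Uniqueness and convergence extend to teams with hybrid states and discrete controls. Give robot $i$ a complete separable state space with a bounded metric $d_i$, a finite control set, and an arbitrary transition kernel. Robots move independently given their controls. Let $W$ be the Wasserstein-1 distance for the metric $\sum_id_i$. The learner uses randomized local policies and the log loss.

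\begin{proposition}\label{prop:hybrid}
Suppose that the supervisor's closed-loop kernel $Q$ satisfies $W(Q(s),Q(s'))\le\rho\sum_id_i(s^i,s'^i)$. Then exactly one product law is invariant under a policy that is a best fit on it. The invariant laws of the policies produced by exact forward training converge to it at rate $O(\rho^n)$ in $W$.
\end{proposition}
\begin{proof}
On a product law $\mu$, the best fit is $\pi_i(\cdot\mid s^i)=\int\pi_i^*(\cdot\mid s)\,\mu^{-i}(ds^{-i})$, uniquely up to null sets. We use this version. One step of it maps $\mu$ to $\Phi\mu$, the product of the marginals of $\mu Q$. This is the projection of \citet{boyen1998}. The distance between two product laws is the sum of the distances between their marginals. For arbitrary laws, that sum is at most their distance. Hence $\Phi$ is a $\rho$-contraction of the complete space of product laws, which gives existence and uniqueness. By convexity of $W$, each fitted kernel is $\rho$-contracting. The first bound of Theorem~\ref{thm:forward} used only these two contractions and the triangle inequality, so it holds here as well.
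\end{proof}

\subsection{Features of Past Disturbances}\label{sec:features}

Let $s^+=As+Bu+Dw$, where $Dw$ is any centered square-integrable noise. The supervisor may depend on the history, including parts that the learner cannot observe. Suppose that a gain $K_0$ satisfies $\|A+BK_0\|\le\rho$. For a memoryless supervisor, its Jacobian at any point of differentiability is such a gain.

Take any square-integrable scalar features of the history, such as the outputs of a fixed network applied to past disturbances. Let $\cV$ be the closed span of these features, the constants, the coordinates of $Dw_{-1}$, and all their delays. Set $\Pi=\{K_0s+\nu(\omega):\nu\in\cV^k\}$.

\begin{proposition}
Assumption~\ref{as:closed} holds, with $\cH=U\cV^d\oplus\operatorname{span}\{Dw_{-1}\}$.
\end{proposition}
\begin{proof}
Every policy in $\Pi$ is $\rho$-contracting. Since $\cH\subseteq\cV^d$, each $X\in\cH$ satisfies
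\[
S_\pi X=U\big((A+BK_0)X+B\nu\big)+Dw_{-1}\in\cH .
\]
Let $P_\cV$ project each coordinate onto $\cV$, and take $\nu=P_\cV\pi^*(X,\omega)-K_0X$. Then $S_*X-S_\pi X=UB(I-P_\cV)\pi^*(X,\omega)$. This is orthogonal to $U\cV^d$ and independent of $Dw_{-1}$, so it is orthogonal to $\cH$.
\end{proof}

With $D=0$, $K_0=0$ and no further features, $\Pi$ is the class of constant controls used above.

\section{Systems with Signaling}

Proposition~\ref{prop:teams} lets robots share disturbances over any graph. Sharing states is different, because the information in a state depends on the policy that produced it.

\subsection{Sensing Graphs}

\begin{theorem}\label{thm:graph}
Fix neighbor sets $\cN_i\ni i$. Consider the teams of Section~\ref{sec:teams}, with all memoryless policies in which $u^i$ depends on the states $(s^j)_{j\in\cN_i}$.
\begin{enumerate}
\item[(a)] If $j\in\cN_i$ is an equivalence relation, then Assumption~\ref{as:closed} holds for every contracting supervisor.
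\item[(b)] Otherwise, for every $\rho\in(0,1)$ there is a linear-Gaussian team with a linear $\rho$-contracting supervisor and three $\rho$-contracting self-consistent policies whose steady states have different laws.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), treat each equivalence class as one robot and apply Proposition~\ref{prop:teams}.

For (b), let each coordinate evolve as its control plus its noise. Unless stated otherwise, noises and labels are zero. Fix a small $\epsilon>0$, and let $w$ be a standard Gaussian scalar. There are two cases.
\begin{itemize}
\item \emph{The relation is not symmetric.} Then some robot $k$ sees a robot $i$ that does not see $k$. Give $i$ a coordinate $x_0$ with noise $w$. Give $k$ coordinates $x_1,x_2$ with labels $\epsilon x_0,\epsilon x_1$.
\item \emph{The relation is not transitive.} Then some $i$ sees $j$, and $j$ sees $k$, but $i$ does not see $k$. Give $k$ a coordinate $z$ with noise $w/\epsilon$, and coordinates $x_0',x_1,x_2$ with labels $\epsilon z,\epsilon x_0',\epsilon x_1$. Give $j$ a coordinate $x_0$ with label $\epsilon z$.
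\end{itemize}
The robots can match all these labels exactly, and we let them do so. In steady state, $x_0(t)=e_t$ and $x_2(t)=\epsilon^2e_{t-2}$ for an i.i.d.\ standard Gaussian sequence $(e_t)$.

In both cases, give robot $i$ one more coordinate $y$, with label $hx_0+\epsilon x_2$, where $h=\epsilon^3(1-\epsilon^2)$. The only nonzero coordinates that $i$ sees are $x_0$ and $y$. Let it apply the control $hx_0+py$ to this coordinate, with $|p|<1$. Then $y_t=h\sum_{l\ge1}p^{l-1}e_{t-l}$, which is independent of $e_t$. Moreover,
\[
\E y^2=\frac{h^2}{1-p^2},\qquad\E[x_2y]=\epsilon^2hp .
\]
All variables are jointly Gaussian, so the best prediction of the label is
\[
\E[hx_0+\epsilon x_2\mid x_0,y]=hx_0+\frac{p(1-p^2)}{1-\epsilon^2}\,y .
\]
The policy is thus self-consistent for $p\in\{0,\epsilon,-\epsilon\}$, and $\E[x_2y]$ distinguishes the three laws. The closed loops of these policies and of the supervisor have norm $O(\epsilon)$.
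\end{proof}

\subsection{Computational Hardness}

With signaling, the full difficulty of the fixed-point problem appears even when everything is linear and known.

\begin{theorem}\label{thm:ppad}
Fix $\rho\in(0,1)$. The input is a linear-Gaussian system, a linear $\rho$-contracting supervisor, and an assignment of one state coordinate to each actuator. A policy sets each control to a scalar gain times its assigned coordinate. Finding a policy with $v(\pi)\le1/\operatorname{poly}(d)$ is PPAD-hard. This remains true when every policy is stable and a self-consistent policy exists.
\end{theorem}

Let $h(z)=z^2/(1+z^2)$, applied coordinatewise. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:network}
There is an absolute constant $\delta>0$ for which the following problem is PPAD-hard. Given $K\in\mathbb Q^{n\times n}$ and $b\in\mathbb Q^n$, with entries bounded by an absolute constant, find $z$ such that $\|z-b-Kh(z)\|_\infty\le\delta$.
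\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
Take an instance $(K,b)$. Fix a rational $r\in(0,\rho/4]$ and put $c=r/n$. Choose a rational $\sigma\ge1/\operatorname{poly}(n)$ with $\sigma|b|\le r$ and $\sigma\|K\|\le cr^4$. The state is $(\xi,y,q)\in\R\times\R^n\times\R^n$, the controls are $u,u'\in\R^n$, and
\[
\xi^+=r\xi+w',\qquad y^+=u+\sigma w,\qquad q^+=u' .
\]
Here $w'\sim N(0,1-r^2)$ and $w\sim N(0,I)$ are independent. The learner plays $u_i=\theta_i\xi$ and $u_i'=\phi_iy_i$. The supervisor plays
\[
u=\sigma\Big(b\xi+\frac{Kq}{cr^3}\Big),\qquad u_i'=c\xi .
\]
The supervisor's closed loop has norm at most $4r\le\rho$. Every learner's closed loop is triangular with eigenvalues $r$ and $0$, so every policy is stable. In steady state,
\[
\E\xi^2=1,\qquad\E y_i^2=\theta_i^2+\sigma^2,\qquad\E\xi y_i=r\theta_i,\qquad\E\xi q_i=r^2\theta_i\phi_i .
\]
Writing $\circ$ for the coordinatewise product, the least-squares gains are
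\[
\hat\phi_i=\frac{cr\theta_i}{\theta_i^2+\sigma^2},\qquad\hat\theta=\sigma\Big(b+\frac{K(\theta\circ\phi)}{cr}\Big),
\]
and $v=|\theta-\hat\theta|^2+\sum_i(\theta_i^2+\sigma^2)(\phi_i-\hat\phi_i)^2$.

Put $z=\theta/\sigma$, so that $\theta\circ\hat\phi=cr\,h(z)$. If $v\le\epsilon^2$, then $|\theta-\hat\theta|\le\epsilon$ and $|\theta\circ(\phi-\hat\phi)|\le\epsilon$. Hence
\[
|z-b-Kh(z)|\le\frac\epsilon\sigma+\frac{\|K\|\epsilon}{cr}\le\frac{2\epsilon}\sigma .
\]
Taking $\epsilon=\delta\sigma/2$ completes the reduction. Finally, $h$ is bounded and continuous, so $z=b+Kh(z)$ has a solution by Brouwer's theorem. Setting $\theta=\sigma z$ and $\phi=\hat\phi$ gives $v=0$.
\end{proof}

\section{Discussion and Future Work}

For a contracting supervisor and a class without signaling, on-policy imitation has one solution at any sensitivity. That solution keeps the supervisor's contraction rate, and its approximation factor is the best that polynomially many labels can guarantee. This supports the choice of dynamic regret by \citet{lee2018}. Sublinear dynamic regret attains the factor, while logarithmic static regret can attain none.

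The results also separate two difficulties. If the solution is unique but steady-state updates circle around it, refitting after each time step removes the problem without a regularizer. If the class permits signaling, the solution itself can be ambiguous or hard to compute. For teams, sharing disturbances in place of states removes this second difficulty.

The theory has limits. It does not cover general nonlinear features of the raw state, and Theorem~\ref{thm:ppad} shows that some restriction on the class is unavoidable. The approximation factor requires contraction in a fixed Euclidean norm. We proved a sample bound only for affine policies. For the other classes, Theorem~\ref{thm:forward} reduces the question to ordinary regression. Finally, when the feature covariance depends on the policy, pooling data is not the same as the update \eqref{eq:update}. We do not know whether DAgger converges globally for all $\rho<1/\sqrt2$ in that case.

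\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019)]{agarwal2019}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem[Anagnostides et~al.(2026)]{anagnostides2026}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem[Ball(1997)]{ball1997}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Booton(1954)]{booton1954}
R.~C. Booton. Nonlinear control systems with random inputs. \emph{IRE Transactions on Circuit Theory}, 1954.

\bibitem[Boyen and Koller(1998)]{boyen1998}
X.~Boyen and D.~Koller. Tractable inference for complex stochastic processes. In \emph{UAI}, 1998.

\bibitem[Cheng and Boots(2018)]{cheng2018}
C.-A. Cheng and B.~Boots. Convergence of value aggregation for imitation learning. In \emph{AISTATS}, 2018.

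\bibitem[Cheng et~al.(2020)]{cheng2020}
C.-A. Cheng, J.~Lee, K.~Goldberg, and B.~Boots. Online learning with continuous variations: Dynamic regret and reductions. In \emph{AISTATS}, 2020.

\bibitem[Deligkas et~al.(2022)]{deligkas2022}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.

\bibitem[Farina and Perdomo(2026a)]{farina2026a}
G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

\bibitem[Farina and Perdomo(2026b)]{farina2026b}
G.~Farina and J.~C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

\bibitem[Ho and Chu(1972)]{ho1972}
Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. \emph{IEEE Transactions on Automatic Control}, 1972.

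\bibitem[Lacker(2023)]{lacker2023}
D.~Lacker. Independent projections of diffusions: Gradient flows for variational inference and optimal mean field approximations. arXiv:2309.13332, 2023.

\bibitem[Lambert et~al.(2022)]{lambert2022}
M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel, and P.~Rigollet. Variational inference via Wasserstein gradient flows. In \emph{NeurIPS}, 2022.

\bibitem[Lee et~al.(2018)]{lee2018}
J.~N. Lee, M.~Laskey, A.~K. Tanwani, A.~Aswani, and K.~Goldberg. Dynamic regret convergence analysis and an adaptive regularization algorithm for on-policy robot imitation learning. arXiv:1811.02184, 2018.

\bibitem[Leshno et~al.(1993)]{leshno1993}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 1993.

\bibitem[Li and Zhang(2022)]{li2022}
Y.~Li and C.~Zhang. On efficient online imitation learning via classification. In \emph{NeurIPS}, 2022.

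\bibitem[Lin et~al.(2019)]{lin2019}
A.~T. Lin et~al. Decentralized multi-agents by imitation of a centralized controller. arXiv:1902.02311, 2019.

\bibitem[Mou et~al.(2020)]{mou2020}
W.~Mou, A.~Pananjady, and M.~J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

\bibitem[Perdomo et~al.(2020)]{perdomo2020}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.

\bibitem[Pfrommer et~al.(2022)]{pfrommer2022}
D.~Pfrommer, T.~Zhang, S.~Tu, and N.~Matni. TaSIL: Taylor series imitation learning. In \emph{NeurIPS}, 2022.

\bibitem[Ross and Bagnell(2010)]{ross2010}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

\bibitem[Ross et~al.(2011)]{ross2011}
S.~Ross, G.~J. Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011.

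\bibitem[Sun et~al.(2017)]{sun2017}
W.~Sun, A.~Venkatraman, G.~J. Gordon, B.~Boots, and J.~A. Bagnell. Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. In \emph{ICML}, 2017.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis1997}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 1997.

\bibitem[Tsitsiklis and Van~Roy(1999)]{tsitsiklis1999}
J.~N. Tsitsiklis and B.~Van~Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Transactions on Automatic Control}, 1999.

\bibitem[Tu et~al.(2022)]{tu2022}
S.~Tu, A.~Robey, T.~Zhang, and N.~Matni. On the sample complexity of stability constrained imitation learning. In \emph{L4DC}, 2022.

\bibitem[Witsenhausen(1968)]{witsenhausen1968}
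H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 1968.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Corollary~\ref{cor:samples}}

Condition on the earlier rounds. The state $Z=Z_{n-1}$ is then Gaussian. All earlier policies are $\rho$-contracting, so its covariance has trace at most $\sigma^2$. Write $Z$ as a linear function of $\xi=(1,\xi')$, where $\xi'$ is standard Gaussian and has dimension equal to the rank of that covariance.

Let $r(Z)=B(\pi^*-\fit(Z))(Z)$ be the population residual. The function $r$ is $2$-Lipschitz, and $\E[r(Z)\xi^\top]=0$. With $Z'$ an independent copy of $Z$, Jensen's inequality and Gaussian moment bounds give
\[
\E|r(Z)|^4\le16\,\E|Z-Z'|^4\le192\sigma^4,\qquad\E|\xi|^4\le3(d+1)^2 .
\]
Over the $m$ samples, let $\hat G=\frac1m\sum_j\xi_j\xi_j^\top$ and $\Gamma=\frac1m\sum_jr_j\xi_j^\top$. Then
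\[
\E\|\hat G-I\|_F^2\le\frac{3(d+1)^2}m,\qquad\E\|\Gamma\|_F^2\le\frac{24(d+1)\sigma^2}m .
\]

Write $B(\pi_n-\fit(Z))(Z)=\Delta\xi$, so that $\epsilon_n=\|\Delta\|_F$. The population fit is feasible for the empirical problem. Hence $\sum_j|\Delta\xi_j-r_j|^2\le\sum_j|r_j|^2$. If $\hat G\succeq I/2$, this gives $\frac12\|\Delta\|_F^2\le2\|\Delta\|_F\|\Gamma\|_F$, and so $\epsilon_n\le4\|\Gamma\|_F$. By Markov's inequality,
\[
\Pr(\epsilon_n>\epsilon)\le\frac{12(d+1)^2}m+\frac{384(d+1)\sigma^2}{m\epsilon^2}\le\frac\delta N .
\]
By a union bound, $b_N\le\rho^NR+\epsilon/(1-\rho)$ with probability at least $1-\delta$. Theorem~\ref{thm:forward} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:network}}

We reduce from Pure-Circuit, which is PPAD-complete \citep{deligkas2022}. An instance is a possibly cyclic circuit in which every node is the output of exactly one gate. One must assign each node a value in $\{0,1,\bot\}$, subject to two kinds of gate.
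\begin{itemize}
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}

Give each node $o$ a real variable $z_o$, and put $x_o=h(z_o)\in[0,1)$. Decode $x_o\le1/5$ as $0$, $x_o\ge4/5$ as $1$, and anything else as $\bot$. To each node attach one of three fixed continuous functions $\psi_o$ of the inputs $x_{\mathrm{in}}$ of its gate.
\begin{itemize}
\item For a NOR output, $\psi_o=3$ when both inputs are at most $1/5$, and $\psi_o=0$ when either is at least $4/5$.
\item For the first PURIFY output, $\psi_o=0$ on $[0,1/5]$ and $\psi_o=3$ on $[1/2,1]$.
\item For the second PURIFY output, $\psi_o=0$ on $[0,1/2]$ and $\psi_o=3$ on $[4/5,1]$.
\end{itemize}
We have $h(z)\le1/5$ for $|z|\le1/2$, and $h(z)\ge4/5$ for $z\ge5/2$. So the decoded assignment is a solution whenever $|z_o-\psi_o(x_{\mathrm{in}})|\le1/2$ for every node.

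The function $h$ is continuous and not a polynomial. Finite sums $\sum_lc_lh(\langle a_l,x\rangle+b_l)$ are therefore uniformly dense in the continuous functions on a cube \citep{leshno1993}. Fix such a sum, with rational coefficients and error at most $1/4$, for each of the three functions. For each node, introduce further variables $z_{o,l}$ and the equations
\[
z_{o,l}=\langle a_l,x_{\mathrm{in}}\rangle+b_l,\qquad z_o=\sum_lc_lh(z_{o,l}).
\]
This system has the form $z=b+Kh(z)$, with linear size and bounded entries. Suppose that every equation holds to within $\delta$. Since $h$ is $1$-Lipschitz,
\[
|z_o-\psi_o(x_{\mathrm{in}})|\le\frac14+\delta\Big(1+\sum_l|c_l|\Big).
\]
This is at most $1/2$ for a small enough absolute constant $\delta$. \qed

\end{document}
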